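# On an elementary proof of a receding-horizon performance bound for time-varying LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of Sun and Cantoni's bound on the infinite-horizon performance loss of receding-horizon control for time-varying linear-quadratic regulator (LQR) problems. The setting is theirs: the data are bounded, the state matrices are non-singular, a lifted model is uniformly controllable, observable and invertible, and the terminal penalty is the cost of one lifted step to the origin. Riemannian contraction of the Riccati operator is replaced by one matrix inequality, which says that the state cost is at least a fixed fraction of the cost-to-go. This gives the same decay rate, with smaller constants.

## I. Introduction

The subject of this note is the time-varying LQR problem

$$
\min_u\ \sum_{k=0}^{\infty} x_k'Q_kx_k+u_k'R_ku_k
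\quad\text{subject to}\quad x_{k+1}=A_kx_k+B_ku_k,\quad x_0=\xi, \tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q_k$ positive semi-definite, and $R_k$ positive definite. The optimal gain at each time depends on all future data. A receding-horizon policy looks only $T$ stages ahead, and so incurs an extra cost $\beta(\xi)$.

Sun and Cantoni [1, Thm. 4] bound this cost for bounded data and non-singular $A_k$, when a lifted model is uniformly controllable, observable and invertible. Taking the cost of one lifted step to the origin as the terminal penalty, they obtain

$$
\beta(\xi)\le C\big(\exp(\rho^{T-1}\overline\delta)-1\big)|\xi|^2,
$$

with explicit $C$, $\overline\delta$, and $\rho<1$. Their proof imports Bougerol's Riemannian contraction theorem [3], by way of [2]. It then converts Riemannian distances into norms through five lemmas on matrix logarithms, and sums one-step errors using an exponential bound on the closed-loop state.

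The proof below needs none of these steps. A telescoping sum shows that the closed-loop cost is at most the $T$-step value. Two matrix identities show that the state cost is at least $1-\rho$ times the cost-to-go, for exactly the $\rho$ of [1]. It follows that each Riccati step shrinks the relative gap between the $T$-step value and the optimal cost by the factor $\rho$. The bound of [1], with its original constants, is recovered in Theorem 3 as a consequence of a sharper one.

The first and last of these arguments have known sources. The telescoping step is the classical monotonicity argument of receding-horizon control; see [4], and [5, Props. 7 and 13] for the stationary cost bound. The relative-gap step adapts the value-iteration estimate of relaxed dynamic programming, due to Lincoln and Rantzer [6], [7]. Its application to stationary receding-horizon control by Grüne and Rantzer [8] is the closest earlier work in method. The same step can be read as a contraction estimate in Thompson's metric, and such estimates for Riccati maps appear in [9]–[11]. Relative bounds for finite-horizon time-varying problems are obtained by perturbation analysis in [12]. None of these results is invoked here. The contribution is to recognize the rate in [1] as a relaxed dynamic programming constant, and to arrange the estimate so that the whole bound of [1] follows.

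Section II recalls the lifted problem, and Section III the policy. Stability and the closed-loop cost are treated in Section IV, and the performance loss in Section V. The theorem of [1] and a rule for choosing $T$ are derived in Section VI. Section VII concludes.

### A. Preliminaries

*Notation.* Write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|_2$ the induced norm, and $\lambda_{\min}$ the least eigenvalue of a symmetric matrix. The relation $Y\preceq Z$ (resp. $Y\prec Z$) means that $Z-Y$ is positive semi-definite (resp. definite). Suprema and infima over $t$ range over $\mathbb N_0$.

Two standard facts are used. Inversion reverses $\preceq$ on positive definite matrices, and the weighted arithmetic–geometric mean inequality gives

$$
(1-s)+sa\ge a^{s},\qquad a>0,\ s\in[0,1]. \tag{2}
$$

## II. The lifted problem

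The formulation is that of [1]. Fix $d\in\mathbb N$, let $\tilde x_t:=x_{dt}$, and stack $u_{dt},\dots,u_{dt+d-1}$ into $\hat u_t$. The dynamics in (1) determine matrices $\Phi_t,\Gamma_t,\Xi_t,\Delta_t$ such that

$$
\tilde x_{t+1}=\Phi_t\tilde x_t+\Gamma_t\hat u_t,\qquad
\big(Q_k^{1/2}x_k\big)_{k=dt}^{dt+d-1}=\Xi_t\tilde x_t+\Delta_t\hat u_t .
$$

With $\hat R_t:=\operatorname{diag}(R_{dt},\dots,R_{dt+d-1})$, put

$$
\begin{aligned}
\tilde R_t&:=\hat R_t+\Delta_t'\Delta_t, &
\tilde Q_t&:=\Xi_t'\Xi_t-\Xi_t'\Delta_t\tilde R_t^{-1}\Delta_t'\Xi_t,\\
\tilde B_t&:=\Gamma_t, &
\tilde A_t&:=\Phi_t-\Gamma_t\tilde R_t^{-1}\Delta_t'\Xi_t .
\end{aligned} \tag{3}
$$

The substitution $\tilde u_t:=\hat u_t+\tilde R_t^{-1}\Delta_t'\Xi_t\tilde x_t$ turns (1) into the minimization of

$$
J(\xi,\tilde u):=\sum_{t=0}^\infty l_t(\tilde x_t,\tilde u_t)
\quad\text{subject to}\quad \tilde x_{t+1}=\tilde A_t\tilde x_t+\tilde B_t\tilde u_t,\quad \tilde x_0=\xi, \tag{4}
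$$

where $l_t(\chi,w):=\chi'\tilde Q_t\chi+w'\tilde R_tw$. The following conditions, which are Assumptions 1, 2 and 4 of [1], are in force throughout.

**Assumption 1.** The sequences $A_k,B_k,Q_k,R_k$ are bounded, and every $A_k$ is non-singular.

**Assumption 2.** The least eigenvalues of $\tilde Q_t$, $\tilde B_t\tilde B_t'$ and $\tilde A_t\tilde A_t'$ are bounded away from zero, uniformly in $t$.

**Remark 1.** The lifted data (3) are bounded. This is clear for $\tilde R_t$, $\tilde B_t$, and $\tilde Q_t\preceq\Xi_t'\Xi_t$. Boundedness of $\tilde A_t$, which is used tacitly in [1], is checked in the Appendix.

For $Y\succeq0$, the Riccati operator is

$$
\mathcal R_t(Y):=\tilde Q_t+\tilde A_t'\big(Y-Y\tilde B_t(\tilde R_t+\tilde B_t'Y\tilde B_t)^{-1}\tilde B_t'Y\big)\tilde A_t .
$$

Completing the square gives

$$
\chi'\mathcal R_t(Y)\chi=\min_w\ \big\{\,l_t(\chi,w)+z'Yz\ :\ z=\tilde A_t\chi+\tilde B_tw\,\big\}, \tag{5}
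$$

with unique minimizer $w=-(\tilde R_t+\tilde B_t'Y\tilde B_t)^{-1}\tilde B_t'Y\tilde A_t\chi$. In particular, $\mathcal R_t$ preserves $\preceq$.

The input $w=-\tilde B_t'(\tilde B_t\tilde B_t')^{-1}\tilde A_t\chi$ yields $z=0$ at cost $\chi'D_t\chi$, where

$$
D_t:=\tilde Q_t+\tilde A_t'(\tilde B_t\tilde B_t')^{-1}\tilde B_t\tilde R_t\tilde B_t'(\tilde B_t\tilde B_t')^{-1}\tilde A_t \tag{6}
$$

is bounded in $t$. Hence

$$
\tilde Q_t\preceq\mathcal R_t(Y)\prec D_t\qquad\text{for all }Y\succeq0. \tag{7}
$$

The second inequality is strict because the minimizer in (5) satisfies $\tilde R_tw+\tilde B_t'Yz=0$, so $z=0$ would force $w=0$ and $\chi=0$.

Since the origin can be reached at finite cost, classical LQR theory [13] shows that the least cost from state $\chi$ at time $t$ is $\chi'P_t\chi$, where $P_t\succeq0$ and

$$
P_t=\mathcal R_t(P_{t+1}),\qquad t\in\mathbb N_0. \tag{8}
$$

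By (7), $\tilde Q_t\preceq P_t\prec D_t$, and so $\overline\lambda:=\sup_t\|P_t\|_2$ is finite.

## III. The receding-horizon policy

Fix a horizon $T\in\mathbb N$ and terminal penalty matrices $X_j\succeq0$, $j\ge T$. At time $t$, the policy minimizes

$$
\sum_{j=t}^{t+T-1}l_j(z_j,w_j)+z_{t+T}'X_{t+T}z_{t+T}
\quad\text{subject to}\quad z_{j+1}=\tilde A_jz_j+\tilde B_jw_j,\quad z_t=\tilde x_t,
$$

and applies the first input. Define

$$
\hat X_{t+1}:=\mathcal R_{t+1}\circ\cdots\circ\mathcal R_{t+T-1}(X_{t+T}),\qquad
\Omega_t:=\mathcal R_t(\hat X_{t+1}),
$$

where an empty composition is the identity. By $T$ applications of (5), the minimum is $\tilde x_t'\Omega_t\tilde x_t$, and the policy is

$$
\tilde u_t=-K_t\tilde x_t,\qquad K_t:=(\tilde R_t+\tilde B_t'\hat X_{t+1}\tilde B_t)^{-1}\tilde B_t'\hat X_{t+1}\tilde A_t. \tag{9}
$$

Under this policy, for any value of $\tilde x_t$,

$$
\tilde x_t'\Omega_t\tilde x_t=l_t(\tilde x_t,\tilde u_t)+\tilde x_{t+1}'\hat X_{t+1}\tilde x_{t+1}. \tag{10}
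$$

The *performance loss* is $\beta(\xi):=J(\xi,\tilde u)-\xi'P_0\xi$, with $\tilde u$ generated by (9).

The bound in [1] involves the constants

$$
\overline\omega:=\sup_t\|\Omega_t\|_2,\qquad
\underline\omega:=\inf_t\lambda_{\min}(\Omega_t),\qquad
\underline\lambda:=\inf_t\lambda_{\min}(\tilde Q_t+K_t'\tilde R_tK_t).
$$

From (10) and (7), $\tilde Q_t\preceq\tilde Q_t+K_t'\tilde R_tK_t\preceq\Omega_t\preceq D_t$. Therefore

$$
0<\underline\lambda\le\underline\omega\le\overline\omega<\infty. \tag{11}
$$

## IV. Closed-loop stability and cost

The usual decrease condition on the terminal penalties makes the $T$-step value an upper bound on the closed-loop cost.

**Theorem 1.** *Suppose that*

$$
\mathcal R_j(X_{j+1})\preceq X_j\qquad\text{for all } j\ge T. \tag{12}
$$

*Then, under the policy (9), for all $\xi\in\mathbb R^n$ and $t\in\mathbb N_0$,*

$$
J(\xi,\tilde u)\le\xi'\Omega_0\xi
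\qquad\text{and}\qquad
|\tilde x_t|^2\le\frac{\overline\omega}{\underline\omega}\big(1-\underline\lambda/\overline\omega\big)^t|\xi|^2 .
$$

*Proof.* Apply the order-preserving map $\mathcal R_{t+1}\circ\cdots\circ\mathcal R_{t+T-1}$ to (12) with $j=t+T$. This gives $\Omega_{t+1}\preceq\hat X_{t+1}$. With $v_t:=\tilde x_t'\Omega_t\tilde x_t\ge0$, it follows from (10) that

$$
l_t(\tilde x_t,\tilde u_t)\le v_t-v_{t+1}.
$$

Summing over $t$ proves the first claim. The left side is at least $\underline\lambda|\tilde x_t|^2\ge(\underline\lambda/\overline\omega)v_t$, so $v_{t+1}\le(1-\underline\lambda/\overline\omega)v_t$. Together with $\underline\omega|\tilde x_t|^2\le v_t$ and $v_0\le\overline\omega|\xi|^2$, this proves the second. ∎

The second claim is the stability estimate of [1, Thm. 2]. Only the first is used below.

## V. Bounded performance loss

It remains to compare $\Omega_0$ with $P_0$. With $F_t:=\tilde A_t^{-1}\tilde B_t$, the rate in [1] is defined by

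$$
\begin{gathered}
\zeta_t:=\big\|(\tilde Q_t+\tilde Q_tF_t\tilde R_t^{-1}F_t'\tilde Q_t)^{-1}\big\|_2,\qquad
\epsilon_t:=\lambda_{\min}\big(F_t(\tilde R_t+F_t'\tilde Q_tF_t)^{-1}F_t'\big),\\
\overline\zeta:=\sup_t\zeta_t,\qquad \underline\epsilon:=\inf_t\epsilon_t,\qquad
\rho:=\overline\zeta/(\overline\zeta+\underline\epsilon).
\end{gathered} \tag{13}
$$

The next lemma gives $\rho$ a direct meaning in terms of cost.

**Lemma 1.** *The constants in (13) satisfy $\overline\zeta<\infty$, $\underline\epsilon>0$ and $0<\rho<1$. For all $t\in\mathbb N_0$ and $Y\succeq0$,*

$$
\tilde Q_t\succeq(1-\rho)\,\mathcal R_t(Y).
$$

*Proof.* Omit tildes and the index $t$ from the matrices. Let $G:=FR^{-1}F'\succ0$ and $S:=Q+G^{-1}$. In (5), the input $w=-R^{-1}F'G^{-1}\chi$ yields $z=A(\chi+Fw)=0$ at cost $\chi'S\chi$. Thus $\mathcal R_t(Y)\preceq S$.

The identities $Q+QGQ=QGS$ and $(R+F'QF)R^{-1}F'=F'SG$ give, respectively,

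$$
(Q+QGQ)^{-1}=S^{-1}(S-Q)Q^{-1}=Q^{-1}-S^{-1},\qquad F(R+F'QF)^{-1}F'=S^{-1}.
$$

So (13) reads

$$
\zeta_t=\|Q^{-1}-S^{-1}\|_2,\qquad \epsilon_t=\lambda_{\min}(S^{-1}).
$$

In particular, $0<\zeta_t\le1/\lambda_{\min}(Q)$ and $1/\epsilon_t=\|S\|_2\le\|Q\|_2+\|A\|_2^2\|R\|_2/\lambda_{\min}(BB')$. Both bounds are uniform in $t$ by Assumption 2 and Remark 1, which proves the first claim. Finally,

$$
Q^{-1}\preceq S^{-1}+\overline\zeta I\preceq(1+\overline\zeta/\underline\epsilon)\,S^{-1}=(1-\rho)^{-1}S^{-1},
$$

and inversion gives $Q\succeq(1-\rho)S\succeq(1-\rho)\mathcal R_t(Y)$. ∎

The following step is the relaxed dynamic programming argument of [6], [7], in time-varying form.

**Lemma 2.** *Let $Y\succeq0$ and $c\in[0,1]$. For all $t\in\mathbb N_0$,*

$$
Z\succeq(1-c)Y\quad\Longrightarrow\quad\mathcal R_t(Z)\succeq(1-\rho c)\,\mathcal R_t(Y).
$$

*Proof.* For any $\chi$ and $w$, with $z=\tilde A_t\chi+\tilde B_tw$, (5) and Lemma 1 give

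$$
\begin{aligned}
l_t(\chi,w)+z'Zz
&\ge c\,l_t(\chi,w)+(1-c)\big(l_t(\chi,w)+z'Yz\big)\\
&\ge c\,\chi'\tilde Q_t\chi+(1-c)\,\chi'\mathcal R_t(Y)\chi\\
&\ge(1-\rho c)\,\chi'\mathcal R_t(Y)\chi .
\end{aligned}
$$

Minimize the left side over $w$. ∎

**Theorem 2.** *Suppose that (12) holds, and that $X_T\preceq\kappa P_T$ for some $\kappa\ge1$. Let $c_T:=(1-1/\kappa)\rho^T$. Then, under the policy (9), for all $\xi\in\mathbb R^n$,*

$$
\beta(\xi)\le\frac{c_T}{1-c_T}\,\xi'P_0\xi\le\big(\kappa^{\rho^T}-1\big)\,\xi'P_0\xi. \tag{14}
$$

*Proof.* By hypothesis, $P_T\succeq(1-c)X_T$ with $c=1-1/\kappa$. Applying Lemma 2 at $t=T-1,\dots,0$, and using (8), gives $P_0\succeq(1-c_T)\Omega_0$. By Theorem 1,

$$
J(\xi,\tilde u)\le\xi'\Omega_0\xi\le\frac{\xi'P_0\xi}{1-c_T},
$$

which is the first inequality. The second holds because $1-c_T=(1-\rho^T)+\rho^T\kappa^{-1}\ge\kappa^{-\rho^T}$, by (2). ∎

**Remark 2.** The gap $\Omega_0-P_0$ is measured here as a fraction of the larger matrix $\Omega_0$. Propagating it as a fraction of $P_0$ would give the factor $(\kappa-1)\rho^T$, which is linear in $\kappa$. The present choice yields the dependence on $\log\kappa$ that the bound in [1] calls for.

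**Remark 3.** The one-step result [1, Thm. 3] also follows from Theorem 2 and (11), with $T=1$ and $\kappa=e^\eta$. Its hypotheses include (12), and a bound $\eta$ on the Riemannian distance between $X_1$ and $P_1$. The latter bounds every eigenvalue of $X_1P_1^{-1}$ by $e^\eta$.

## VI. Policy synthesis

The terminal penalty chosen in [1] is $X_j=D_j$, which requires only finite preview of the data. In the next result, (16) is the bound of [1, Thm. 4], and (15) sharpens it.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Given $T\in\mathbb N$, set $X_j=D_j$ as in (6) for $j\ge T$, and let*

$$
\overline\delta:=\sqrt n\,\log\Big(\sup_t\frac{\|X_{t+T}\|_2}{\lambda_{\min}(P_{t+T})}\Big).
$$

*Then $\overline\lambda,\underline\lambda,\overline\omega,\underline\omega,\overline\zeta,\underline\epsilon,\overline\delta$ are finite and positive. Under the policy (9), for all $\xi\in\mathbb R^n$,*

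$$
\beta(\xi)\le\overline\lambda\,\Big(\exp\big(\rho^{T}\overline\delta/\sqrt n\big)-1\Big)|\xi|^2, \tag{15}
$$

*and consequently*

$$
\beta(\xi)\le\frac{\overline\lambda}{\underline\lambda}\,\frac{\overline\omega}{\underline\omega}\,\overline\omega\,
\Big(\exp\Big(\Big(\frac{\overline\zeta}{\overline\zeta+\underline\epsilon}\Big)^{T-1}\overline\delta\Big)-1\Big)|\xi|^2. \tag{16}
$$

*Proof.* Let $\kappa$ be the supremum in the definition of $\overline\delta$. Since $\tilde Q_j\preceq P_j\prec D_j$ and $D_j$ is bounded, Assumption 2 gives $1<\kappa<\infty$. The other constants were treated after (8), in (11), and in Lemma 1.

Condition (12) holds by (7), and $X_T\preceq\|X_T\|_2I\preceq\kappa P_T$. So Theorem 2 applies, and (14) gives (15). Then (16) follows from $\rho/\sqrt n\le1$ and $\overline\omega^2/(\underline\lambda\,\underline\omega)\ge1$, the latter by (11). ∎

Solving (16) for $T$ gives the horizon rule of [1, Cor. 1]. The first inequality in (14) gives a rule that involves only $\rho$ and the tolerance.

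**Corollary 1.** *In the setting of Theorem 3, let $\gamma>0$. If*

$$
T\ge\frac{\log(1+1/\gamma)}{\log(1/\rho)},
$$

*then $\beta(\xi)\le\gamma\,\xi'P_0\xi$ for all $\xi\in\mathbb R^n$. In particular, given $\overline\beta>0$, the choice $\gamma=\overline\beta/\overline\lambda$ ensures $\beta(\xi)\le\overline\beta|\xi|^2$.*

*Proof.* The condition on $T$ gives $c_T\le\rho^T\le\gamma/(1+\gamma)$, so $c_T/(1-c_T)\le\gamma$ in (14). ∎

## VII. Conclusion

Under the assumptions of [1], its performance-loss bound follows from the variational form of the Riccati operator and the inequality $\tilde Q_t\succeq(1-\rho)\mathcal R_t(Y)$. No metric on the positive definite matrices is needed. The argument also removes the factor $\overline\omega^2/(\underline\lambda\,\underline\omega)$, and multiplies the exponent by $\rho/\sqrt n$. The rate $\rho$ is not claimed to be optimal.

## Appendix

*Boundedness of $\tilde A_t$ (Remark 1).* This is immediate from (3) when $R_k$ is uniformly positive definite, but [1] does not assume that. The general case follows from a triangular structure observed in the proof of [2, Lem. 6].

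Fix $t$, let $k=dt$, and put $\Theta_0:=I$ and $\Theta_i:=A_{k+i-1}\cdots A_k$. For $0\le i,j<d$, block $(i,j)$ of $\Xi_t\Phi_t^{-1}\Gamma_t$ is $Q_{k+i}^{1/2}\Theta_i\Theta_{j+1}^{-1}B_{k+j}$. Block $(i,j)$ of $\Delta_t$ is the same for $i>j$, and is zero otherwise. Hence

$$
N:=\Delta_t'(\Delta_t-\Xi_t\Phi_t^{-1}\Gamma_t)
$$

is strictly block upper triangular. By (3) and the identity $\det(I-UV)=\det(I-VU)$,

$$
\frac{\det\tilde A_t}{\det\Phi_t}
=\det\big(I-\tilde R_t^{-1}\Delta_t'\Xi_t\Phi_t^{-1}\Gamma_t\big)
=\frac{\det(\hat R_t+N)}{\det\tilde R_t}
=\frac{\det\hat R_t}{\det\tilde R_t}\in(0,1].
$$

Since $\Phi_t$ is bounded, so is the product of the singular values of $\tilde A_t$. Each of them is bounded away from zero by Assumption 2, so the largest is bounded above. ∎
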